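# How Many Frequencies Can a Repeated MIMO Graph Filter Amplify?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a graph convolution is applied repeatedly, the components with the largest growth rate dominate. The multi-input multi-output (MIMO) graph convolution can assign any rate to each component, but it uses a dense computational graph for each of them. We determine how much of this freedom remains for a linear layer with shared weights, $d$ channels, and two local computational graphs: the identity and the normalized adjacency matrix. Such a layer can amplify $\lfloor d^2/2\rfloor$ separate interior frequency bands and no more. With symmetric or commuting weights, it can amplify none. On every graph with $n$ distinct frequencies, $\sqrt{2n}+O(1)$ channels are necessary and sufficient to realize all positive growth rates up to a common slowdown. Both results extend to polynomial filters of any degree. For equally spaced bands, we give explicit weights whose width and amplification are both optimal in the worst case, up to constant factors.

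## 1 Introduction

Deep graph neural networks tend to concentrate their representations on a few eigenvectors of the graph, which leads to over-smoothing and rank collapse [Oono and Suzuki, 2020; Roth and Liebig, 2023]. Roth and Liebig [2025] trace this to two effects. A single computational graph amplifies the same components in all channels, and repetition lets the strongest component dominate. Their MIMO graph convolution (MIMO-GC) controls every component separately by using one dense computational graph per eigenvector. Their localized version (LMGC) uses a few sparse computational graphs instead. They show that two of these generically make pairs of node representations linearly independent.

This leaves open how much spectral control survives localization. For a repeated first-order layer with symmetric weights, very little does: the lowest or the highest frequency dominates [Di Giovanni et al., 2023]. We answer the question for unrestricted weights. Our setting is a linear layer that is repeated with shared weights and whose computational graphs are polynomials in the normalized adjacency matrix. On cycles and other arc-transitive graphs, this covers all LMGCs with equivariant, feature-independent edge weights.

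We find that spectral control grows with the number of *pairs* of channels. A bank of single-input single-output (SISO) filters cannot achieve this. Our results for two computational graphs are:

- The largest number of interior frequency bands that $d$ channels can amplify is exactly $\lfloor d^2/2\rfloor$ (Section 3).
- On every graph with $n$ distinct frequencies, the least width that realizes all positive growth rates up to a common slowdown lies between $\sqrt{2n}-3/2$ and $\sqrt{2n}+4$ (Section 4).
- With $O(\sqrt N)$ channels, any selection among $N$ equal bands can be amplified at its midpoints by $1+\Omega(1/N)$ per layer. Neither order can be improved in the worst case (Section 4).

## 2 Preliminaries

Let $\mathcal G$ be a connected undirected graph with at least one edge, and let $A_{\rm sym}$ be its symmetrically normalized adjacency matrix. We call its distinct eigenvalues $\lambda_1,\dots,\lambda_n\in[-1,1]$ the *frequencies* of $\mathcal G$. A signal $X$ has one row per node and $d$ columns. For an eigenvector $u$, the row vector $u^TX$ is the corresponding *component*.

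### 2.1 Repeated Graph Filters

An LMGC maps $X$ to $\sum_{k\in[K]}\tilde A^{(k)}XW^{(k)}$, where the computational graphs $\tilde A^{(k)}$ are supported on edges and self-loops. The MIMO-GC has the same form, with the dense matrices $u_ku_k^T$ of an orthonormal eigenbasis as its computational graphs.

A *filter* of width $d\ge1$ and degree $r\ge1$ is a matrix polynomial $W(\lambda)=\sum_{k=0}^r\lambda^kV^{(k)}$ with $V^{(k)}\in\mathbb R^{d\times d}$. We allow $V^{(r)}=0$. It defines the iteration

$$X^{(t+1)}=\sum_{k=0}^rA_{\rm sym}^kX^{(t)}V^{(k)}.\tag{1}$$

For $r=1$, this is an LMGC with $K=2$. It is equivalent to the LMGC form of adaptive channel mixing [Luan et al., 2022], which uses $A_{\rm sym}$ and $I-A_{\rm sym}$.

A component of frequency $\lambda$ evolves as $u^TX^{(t)}=u^TX^{(0)}W(\lambda)^t$. For almost every input, $\|u^TX^{(t)}\|^{1/t}$ therefore tends to the *growth rate*

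$$\rho_W(\lambda)=\max\{|\mu|:\mu\text{ is an eigenvalue of }W(\lambda)\}.$$

The frequencies with maximal growth rate dominate all others exponentially. A repeated MIMO-GC can have arbitrary growth rates, since every component has its own weight matrix.

On some graphs, additional local computational graphs add nothing to (1). A graph is *arc-transitive* if its automorphisms act transitively on ordered pairs of adjacent nodes.

**Proposition 1 (Reduction to two computational graphs).** *On an arc-transitive graph, every LMGC from $d$ to $d$ channels with permutation-equivariant, feature-independent edge weights is a filter of degree one. This holds for every $K$.*

All proofs are in Appendix A.

## 3 Passbands of MIMO Filters

We first count how many separate frequency ranges a filter can favor over their surroundings.

**Definition 1.** A filter *has $N$ passbands* if there are real numbers $s_0<t_1<s_1<\dots<t_N<s_N$ with
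$$\max_i\rho_W(s_i)<\min_i\rho_W(t_i).$$

After rescaling the weights, the frequencies near each $t_i$ grow exponentially and those near each $s_i$ decay. Low-pass and high-pass filters have no passband in this sense. If the points lie in $[-1,1]$, all sufficiently long cycles have frequencies close enough to them to show this behavior.

Common restrictions on the weights allow few passbands. Commuting weights include the case of a separate SISO filter in each channel.

**Proposition 2 (Restricted weights).** *A filter with commuting coefficients has at most $d(r-1)$ passbands. A filter of degree one with symmetric coefficients has none.*

Without these restrictions, two channels already behave differently.

**Example 1.** The filter
$$W(\lambda)=\begin{pmatrix}\lambda&1+\lambda\\1-\lambda&\lambda\end{pmatrix}$$
has $\rho_W(\lambda)=|\lambda|+\sqrt{1-\lambda^2}$ on $[-1,1]$. It has two passbands, with maxima at $\pm1/\sqrt2$.

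Our first theorem gives the exact limit for every width and degree.

**Theorem 1 (Number of passbands).** *The largest number of passbands of a filter of width $d$ and degree $r$ is*
$$B(d,r)=r\binom{d+1}{2}-\Big\lceil\frac d2\Big\rceil .$$
*In particular, $B(d,1)=\lfloor d^2/2\rfloor$. If $B(d,r)\ge1$, there is such a filter whose growth rate attains its maximum over $[-1,1]$ at exactly $B(d,r)$ points, all of them interior.*

The construction starts from a filter with characteristic polynomial $\mu^d+T_{rd}(\lambda)$, where $T_{rd}$ is a Chebyshev polynomial. At each extremum of $T_{rd}$, all $d$ eigenvalues reach the unit circle together. We perturb the weights so that the conjugate pairs reach it at different frequencies.

For $d=16$, a first-order layer can thus have 128 passbands. The theorem also has a purely matrix-theoretic form. A line of real $d\times d$ matrices meets the set of matrices with spectral radius below one in at most $\lfloor d^2/2\rfloor+1$ intervals, and this number is attained.

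## 4 Prescribing Growth Rates

The construction in Theorem 1 chooses its own frequencies. In contrast, the MIMO-GC works with the frequencies of any given graph. We now ask the same of a filter, while allowing several layers in place of one MIMO-GC step.

**Definition 2.** Width $d$ is *rate-universal* for degree $r$ on $\mathcal G$ if, for every $w\in(0,\infty)^n$, there are an integer $L\ge1$ and a filter $W$ of width $d$ and degree $r$ with
$$\rho_W(\lambda_i)^L=w_i\qquad\text{for all }i\in[n].$$

A rate-universal width can make any nonempty set of frequencies dominant and rank the others in any order. The definition concerns growth rates only. It does not ask the filter to reproduce the MIMO-GC as a linear map.

**Theorem 2 (Rate universality).** *On every graph with $n$ frequencies, the least rate-universal width $d^*$ for degree $r$ satisfies*
$$\sqrt{2n/r}-\tfrac32<d^*<\sqrt{2n/r}+4 .$$
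*If $L=1$ is required, the width must be at least $(n-1)/r$.*

Up to an additive constant, the positions of the frequencies do not matter. The proof shows, for example, that two computational graphs and 104 channels suffice on every graph with at most 5304 nodes. By Proposition 1, more equivariant, feature-independent local computational graphs do not lower the width needed on a cycle.

**Speed of Amplification.** Theorem 2 gives no bound on $L$. For narrow passbands, slow amplification is unavoidable at any width.

**Proposition 3 (Speed limit).** *Let $0<h<1$. If a filter of degree $r$ satisfies $\rho_W(\lambda)\le1$ for $h\le|\lambda|\le1$, then*
$$\rho_W(0)\le\Big(\frac{1+h}{1-h}\Big)^{r/2}.$$

**An Explicit Instantiation.** For equally spaced bands, we can approach this limit with few channels. We assign one pair of channels to each band. The sign of a single weight then decides whether that band is amplified.

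**Theorem 3 (Band selection).** *Divide $[-1,1]$ into $N$ closed cells of equal length and select any subset of them. There is a filter of degree one and width at most $6\lceil\sqrt N\rceil$, with all weights in $[-2,2]$, such that $\rho_W=1$ on every unselected cell and*
$$\rho_W\ge1+\frac1{1600N}$$
*at the midpoint of every selected cell.*

Both orders are optimal in the worst case. Selecting every second cell creates $\lfloor(N-1)/2\rfloor$ passbands, so Theorem 1 forces $d^2\ge N-2$. For odd $N\ge3$, selecting only the middle cell forces $\rho_W(0)\le1+O(1/N)$ by Proposition 3.

## 5 Related Work

**Component Dominance.** Roth and Liebig [2023] show that sums of Kronecker products can avoid rank collapse. The MIMO-GC and the LMGC are due to Roth and Liebig [2025], and Roth [2026] develops their analysis of shared component amplification and component dominance further. Di Giovanni et al. [2023] describe low- and high-frequency dominance for symmetric weights. The second part of Proposition 2 is a form of their observation.

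**Stability of Matrix Families.** The function $\rho_W$ corresponds to the master stability function of a network of identical linear systems [Pecora and Carroll, 1998]. Detecting stability boundaries through products of pairs of eigenvalues is the classical guardian-map method [Saydy et al., 1990]. It gives a quadratic bound on the number of stability intervals; see also Gryazina and Polyak [2006]. Our upper bound uses this method and subtracts the zeros that must lie outside the stable range. Duan et al. [2009] construct continuous-time families with arbitrarily many stability intervals, using a dimension that grows linearly with their number. We are not aware of an earlier determination of the exact number, or of an analog of Theorem 2.

**Tools Used in the Constructions.** The points in the proof of Theorem 1 form a checkerboard subset of a Chebyshev grid. Such sets and their aliasing identities are known from cubature and interpolation [Morrow and Patterson, 1978; Xu, 1996]. Theorem 3 uses the familiar fact that two colliding real eigenvalues either repel or leave the real axis, depending on the sign of their coupling [MacKay, 1986]. Proposition 3 is a direct application of Chebyshev's extremal inequality.

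## 6 Conclusion

For a repeated linear filter, $d$ channels and two local computational graphs control the growth rates of about $d^2/2$ frequencies, up to a common slowdown. The number of passbands is determined exactly, and the rate-universal width is determined up to an additive constant on every graph. These are statements about expressivity, and we have not studied whether training finds such weights. The smallest slowdown in Theorem 2 remains open, as does the extension to feature-dependent edge weights.

## A Mathematical Details

### A.1 Proofs for Section 2

#### Proof of Proposition 1

By equivariance, each $\tilde A^{(k)}$ is invariant under the automorphisms of the graph. It is therefore constant on the diagonal and constant on ordered pairs of adjacent nodes. The graph is regular, so $\tilde A^{(k)}=\alpha_kI+\beta_kA_{\rm sym}$. Take $V^{(0)}=\sum_k\alpha_kW^{(k)}$ and $V^{(1)}=\sum_k\beta_kW^{(k)}$. ∎

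### A.2 Proofs for Section 3

#### Proof of Proposition 2

Commuting matrices are simultaneously triangularizable over $\mathbb C$. Hence $\rho_W=\max_{l\in[d]}|q_l|$ for polynomials $q_l$ of degree at most $r$. Rescale so that $\rho_W(s_i)<1<\rho_W(t_i)$. For each $i$, some nonconstant $|q_l|^2-1$ has two zeros in $(s_{i-1},s_i)$. Such a polynomial has degree at most $2r$ and has a zero on each side of $[s_0,s_N]$. It can therefore serve at most $r-1$ indices $i$.

For symmetric coefficients and $r=1$, the function $\rho_W(\lambda)=\|V^{(0)}+\lambda V^{(1)}\|_2$ is convex. ∎

#### Proof of Theorem 1: Upper Bound

Suppose $W$ has $N\ge1$ passbands. This property survives small perturbations, so we may assume that $V^{(r)}$ has $d$ distinct nonzero eigenvalues. Then $W(\lambda)$ has a multiple eigenvalue for only finitely many $\lambda$. Rescale $W$ so that $\rho_W(s_i)<1<\rho_W(t_i)$ and none of these multiple eigenvalues has modulus one.

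Let $\mu_1(\lambda),\dots,\mu_d(\lambda)$ be the eigenvalues, chosen continuously on $\mathbb R$, and set
$$\Delta(\lambda)=\prod_{i\le j}(1-\mu_i\mu_j)=\det\big(I-\mathrm{Sym}^2W(\lambda)\big).$$
The symmetric square has size $\binom{d+1}2$ and entries of degree at most $2r$. Thus $\Delta$ is a polynomial of degree at most $rd(d+1)$. It is nonzero because $\Delta(s_0)\ne0$.

Suppose $q\ge1$ eigenvalues have modulus one at a real point $\lambda_0$. They are simple, hence analytic near $\lambda_0$. Each real one contributes a factor $1-\mu^2$, and each conjugate pair a factor $1-\mu\bar\mu$. These factors are $O(|\lambda-\lambda_0|)$ and all others are bounded. So $\Delta$ vanishes at $\lambda_0$ to order at least $q/2$.

The function $\rho_W$ takes the value one at least $2N$ times in $(s_0,s_N)$. Moreover, all $d$ eigenvalues lie inside the unit circle at $s_N$ and tend to infinity as $\lambda\to\infty$. Each of them meets the circle, which gives at least $\lceil d/2\rceil$ zeros to the right of $s_N$, counted with multiplicity. The same holds to the left of $s_0$. Hence
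$$2N+2\lceil d/2\rceil\le rd(d+1).\qquad∎$$

#### Proof of Theorem 1: Construction

The case $rd=1$ is trivial, so assume $rd\ge2$.

**Step 1: The starting filter.** The polynomial $T_{rd}$ has distinct real roots. We can therefore write $-T_{rd}=\ell_1\cdots\ell_d$ with pairwise coprime real polynomials $\ell_i$ of degree $r$. Let $W$ have entry $\ell_i$ at position $(i,i+1)$, with indices modulo $d$, and zeros elsewhere. Then $W^d=-T_{rd}I$, and
$$\det(\mu I-W)=\mu^d+T_{rd},\qquad \mathrm{adj}(\mu I-W)=\sum_{m=1}^d\mu^{d-m}W^{m-1}.$$
Adding a filter $E$ of degree $r$ changes the characteristic polynomial, to first order, by
$$-\sum_{m=1}^da_m(\lambda)\mu^{d-m},\qquad a_m=\mathrm{tr}(W^{m-1}E).\tag{2}$$

We claim that every tuple of real polynomials with $\deg a_m\le rm$ arises in this way. Different values of $m$ involve disjoint entries of $E$, so fix $m$. The nonzero entries of $W^{m-1}$ are the products of $m-1$ cyclically consecutive $\ell_i$. We can thus obtain
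$$a_m=T_{rd}\sum_{i=1}^m\frac{e_i}{\ell_i\ell_{i+1}\cdots\ell_{i+d-m}}$$
for all polynomials $e_i$ with $\deg e_1\le r$ and $\deg e_i<r$ for $i\ge2$.

Suppose this sum vanishes, and let $i\ge2$ be the largest index with $e_i\ne0$. Among the nonzero terms, only this one has $\ell_{i+d-m}$ in its denominator. So $\ell_{i+d-m}$ divides $e_i$, which is impossible. Hence $e_2=\dots=e_m=0$, and then $e_1=0$. The map is injective on a space of dimension $rm+1$, which proves the claim.

**Step 2: Heights and positions of the peaks.** Put $\psi_j=j\pi/(rd)$, $x_j=\cos\psi_j$, and $\theta_k=k\pi/d$. Let
$$\mathcal P=\{(j,k):1\le j<rd,\ 0\le k\le d,\ j+k\text{ odd}\}.$$
Including $j=0$ would give $rd(d+1)/2$ pairs, of which $\lceil d/2\rceil$ have $j=0$. Thus $|\mathcal P|=B(d,r)$.

Since $T_{rd}(x_j)=(-1)^j$, the eigenvalues of $W(x_j)$ are the numbers $e^{\pm\mathrm i\theta_k}$ with $(j,k)\in\mathcal P$. They are simple. For $\lambda$ near $x_j$ and small $E$, let $u_{jk}(\lambda,E)$ be the log-modulus of the eigenvalue of $(W+E)(\lambda)$ near $e^{\mathrm i\theta_k}$.

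At $E=0$, this function equals $\frac1d\log|T_{rd}(\lambda)|$, which has a nondegenerate maximum of value zero at $x_j$. For small $E$, it therefore has a unique maximizer $x_{jk}(E)$ in a fixed neighborhood of $x_j$. Denote the maximal value by $h_{jk}(E)$. Both depend smoothly on $E$.

By (2), the first-order change of $u_{jk}$ is
$$\frac1d\sum_{m=1}^da_m(\lambda)\,|T_{rd}(\lambda)|^{-m/d}\cos m\theta_k .$$
Write $g(x,\theta)=\sum_{m=1}^da_m(x)\cos m\theta$, and call $g$ *admissible* if $\deg a_m\le rm$ for all $m$. Since $|T_{rd}|$ has value one and derivative zero at $x_j$,
$$Dh_{jk}(0)E=\tfrac1d\,g(x_j,\theta_k),\qquad Dx_{jk}(0)E=\kappa_j\,\partial_xg(x_j,\theta_k),\tag{3}$$
where $\kappa_j\ne0$ does not depend on $k$. By Step 1, every admissible $g$ comes from some $E$.

**Step 3: The heights are independent.** The functions $T_a(x)\cos m\theta$ with $0\le a\le rd$ and $0\le m\le d$ span all functions on the grid of points $(x_j,\theta_k)$. For $(j,k)\in\mathcal P$,
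$$T_a(x_j)\cos m\theta_k=-T_{rd-a}(x_j)\cos\big((d-m)\theta_k\big).$$
If the function on the left is not admissible, then $m=0$ or $a>rm$. In both cases, the function on the right is admissible. So admissible functions take arbitrary values on $\mathcal P$, and $h=(h_{jk})$ has a surjective differential at zero. Near zero, the set $\{h=0\}$ is thus a manifold with tangent space $\ker Dh(0)$.

**Step 4: The peaks can be separated.** For $d=1$, the peaks are already distinct and we take $E=0$. Let $d\ge2$. For $a\in\{r,r+1\}$ and $x=\cos\psi$, define
$$g_a(x,\theta)=\frac{\sin(a\psi)\cos\theta-\sin\big((rd-a)\psi\big)\cos\big((d-1)\theta\big)}{\sin\psi}.$$
The quotient $\sin(b\psi)/\sin\psi$ is a polynomial of degree $b-1$ in $x$ for $b\ge1$, and is zero for $b=0$. Hence $g_a$ is admissible.

At the points of $\mathcal P$, the numerator vanishes and its $\psi$-derivative is $rd\cos(a\psi_j)\cos\theta_k$. So $g=g_r+\beta g_{r+1}$ vanishes on $\mathcal P$, and
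$$\partial_xg(x_j,\theta_k)=-\frac{rd}{\sin^2\psi_j}\Big[\cos(r\psi_j)+\beta\cos\big((r+1)\psi_j\big)\Big]\cos\theta_k .$$
The two cosines in the bracket have no common zero in $(0,\pi)$. We can therefore choose $\beta$ so that the bracket is nonzero for all $j$.

Take a smooth curve in $\{h=0\}$ through zero whose tangent corresponds to $g$. The numbers $\cos\theta_k$ are distinct. By (3), peaks with the same $j$ leave $x_j$ at distinct velocities. For small nonzero $E$ on the curve, all $x_{jk}(E)$ are thus distinct, while all heights remain zero.

Finally, fix a compact interval $J\subset(-1,1)$ that contains $x_1,\dots,x_{rd-1}$ in its interior. Outside the chosen neighborhoods of these points, $\rho_{W+E}<1$ on $J$ by continuity. Inside them, $\log\rho_{W+E}=\max_ku_{jk}$. So $\rho_{W+E}\le1$ on $J$, with equality at exactly $|\mathcal P|$ interior points. An affine substitution maps $J$ to $[-1,1]$. ∎

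### A.3 Proofs for Section 4

Let $\zeta$ be a nonreal number of modulus one. Call a filter $W$ of width $e$ and degree $r$ *$\zeta$-regular* if $\chi(\lambda)=\det(\zeta I-W(\lambda))$ has degree $re$, and its roots together with their conjugates are $2re$ distinct numbers. In this case, $V^{(r)}$ is invertible and $\chi$ has no real root.

**Lemma 1.** *Let $W$ be $\zeta$-regular. There is a vector $b\in\mathbb C^e$ with the following property. For every real polynomial $p$ of degree at most $2re$, there are $\alpha_p\in\mathbb R$ and $c_p\in\mathbb C[\lambda]^e$ of degree less than $r$, both real-linear in $p$, such that*
$$\alpha_p+\mathrm{Re}\big(c_p(\lambda)^T(\zeta I-W(\lambda))^{-1}b\big)=\frac{p(\lambda)}{|\chi(\lambda)|^2}\qquad(\lambda\in\mathbb R).$$

*Proof.* At each root $z$ of $\chi$, the inverse $(\zeta I-W)^{-1}$ has a simple pole with a rank-one residue $v_zw_z^T$. Choose $b$ with $w_z^Tb\ne0$ for all $z$.

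For $c$ of degree less than $r$, the row $c^T(\zeta I-W)^{-1}$ vanishes at infinity. So $c^T(\zeta I-W)^{-1}b$ lies in the span of the $re$ functions $1/(\lambda-z)$. If it is zero, then $c(z)^Tv_z=0$ for all $z$. The row then has no poles, which forces $c=0$. By comparing dimensions, $c\mapsto c^T(\zeta I-W)^{-1}b$ is a bijection onto this span.

By partial fractions, $p/|\chi|^2$ is a real constant plus the real part of an element of this span, and both depend linearly on $p$. ∎

#### Proof of Theorem 2: Lower Bounds

The coefficient of $\mu^{d-m}$ in $\det(\mu I-W(\lambda))$ has degree at most $rm$. The characteristic polynomial therefore depends on at most $D=r\binom{d+1}2+d$ real parameters. The vector $(\rho_W(\lambda_i))_{i\in[n]}$ is a semialgebraic function of these parameters.

If $D<n$, the attainable vectors form a null set in $\mathbb R^n$. So do their entrywise $L$-th powers, taken over all $L\ge1$. Rate universality thus requires $n\le D<\frac r2(d+\frac32)^2$.

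Now require $L=1$, and suppose $rd\le n-2$. Consider the targets $w=(1,\eta,\dots,\eta)$ as $\eta\to0$. All coefficients of the characteristic polynomial, other than that of $\mu^d$, tend to zero at $\lambda_2,\dots,\lambda_n$. They have degree at most $n-2$, so by interpolation they also tend to zero at $\lambda_1$. This contradicts $\rho_W(\lambda_1)=1$. ∎

#### Proof of Theorem 2: Upper Bound

Let $k$ be the least positive integer with $2rk(k-1)\ge n$. Then $(2k-3)^2<2n/r+1$, so $2k<\sqrt{2n/r}+4$. We show that width $2k$ is rate-universal.

Extend the frequencies to a set $\Lambda$ of $2rk(k-1)$ real numbers. Split it into groups $\Lambda_1,\dots,\Lambda_k$ of consecutive elements with $|\Lambda_j|=4r(j-1)$, and put $S_j=\Lambda_1\cup\dots\cup\Lambda_j$. Fix distinct points $\zeta_j=e^{\mathrm i\phi_j}$ with $0<\phi_j<\pi$. For $j=0,\dots,k$, we construct a filter $W_j$ of width $2j$ and degree $r$ with four properties:

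1. Its growth rate is below one on $\Lambda\setminus S_j$.
2. At each point of $S_j$, its growth rate is one and is attained only by one conjugate pair of simple nonreal eigenvalues.
3. The map $W\mapsto(\log\rho_W(\lambda))_{\lambda\in S_j}$, which is smooth near $W_j$ by property 2, has a surjective differential at $W_j$.
4. It is $\zeta_l$-regular for all $l>j$.

For $j=k$, properties 2 and 3 show that the attainable vectors of logarithmic growth rates include a neighborhood of zero. They include $(L^{-1}\log w_i)_i$ for large $L$, as required.

The empty matrix serves as $W_0$. Suppose $W=W_{j-1}$ is given. Put $e=2(j-1)$ and $\zeta=\zeta_j$, and apply Lemma 1.

**Adding two channels.** For a filter $W'$ near $W$, a real polynomial $p$ of degree at most $2re$, and a small real $\varepsilon$, define
$$W^+=\begin{pmatrix}W'&b&\bar b\\ \varepsilon\zeta c_p^T&\zeta\big(1+\varepsilon(\alpha_p+\mathrm i\lambda^r)\big)&0\\ \varepsilon\bar\zeta\bar c_p^T&0&\bar\zeta\big(1+\varepsilon(\alpha_p-\mathrm i\lambda^r)\big)\end{pmatrix}.$$
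Here $\bar c_p$ has the conjugate coefficients. For real $\lambda$, this matrix preserves $\{(x,z,\bar z):x\in\mathbb R^e,z\in\mathbb C\}$. A constant change of basis therefore turns it into a real filter of width $e+2$ and degree $r$.

At $\varepsilon=0$, the matrix is block triangular. For each $\lambda\in\Lambda$, it has the simple eigenvalue $\zeta$, with left eigenvector $(0,1,0)$ and right eigenvector $((\zeta I-W')^{-1}b,1,0)$. Let $\mu_\lambda$ be the continuation of this eigenvalue. Since $|\mu_\lambda|=1$ whenever $\varepsilon=0$, the function
$$\nu_\lambda(\varepsilon,W',p)=\varepsilon^{-1}\log|\mu_\lambda|$$
extends smoothly to $\varepsilon=0$. First-order perturbation and Lemma 1 give
$$\nu_\lambda(0,W,p)=p(\lambda)/|\chi(\lambda)|^2.\tag{4}$$

For $\lambda\in S_{j-1}$, the dominant pair of $W(\lambda)$ differs from $\zeta,\bar\zeta$ and so remains simple. Let $\sigma_\lambda(\varepsilon,W',p)$ be the log-modulus of its continuation. Then $\sigma_\lambda(0,W',p)=\log\rho_{W'}(\lambda)$.

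**Properties 1–3.** Let $p_0(\lambda)=-\prod_{s\in\Lambda_j}(\lambda-s)$. The group $\Lambda_j$ consists of $2re$ consecutive elements, so $p_0<0$ on $\Lambda\setminus\Lambda_j$. The map
$$\Phi=\big((\sigma_\lambda)_{\lambda\in S_{j-1}},(\nu_\lambda)_{\lambda\in\Lambda_j}\big)$$
vanishes at $(0,W,p_0)$. Its differential in $(W',p)$ at this point is block triangular. The first diagonal block is surjective by property 3 for $W$. The second is surjective by (4) and polynomial interpolation.

By the implicit function theorem, $\Phi$ has a zero $(\varepsilon,W'_\varepsilon,p_\varepsilon)$ for every small $\varepsilon>0$. These zeros tend to $(0,W,p_0)$, and the differential in $(W',p)$ remains surjective at them.

At such a zero, the new pair has modulus one on $\Lambda_j$ and modulus below one on the rest of $\Lambda$. The old dominant pairs keep modulus one on $S_{j-1}$. All other eigenvalues stay inside the unit circle by continuity. This gives properties 1–3.

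**Property 4.** Let $l>j$. As $\varepsilon\to0$, the polynomial $\det(\zeta_lI-W^+)$ tends to $(\zeta_l-\zeta)(\zeta_l-\bar\zeta)\det(\zeta_lI-W)$. By Hurwitz's theorem, $re$ of its roots tend to the roots of $\det(\zeta_lI-W)$.

To find the others, substitute $\lambda=\varepsilon^{-1/r}\xi$, with $\xi$ in a compact subset of $\mathbb C\setminus\{0\}$. Then $(\zeta_lI-W'_\varepsilon)^{-1}=O(\varepsilon)$ and $\varepsilon c_{p_\varepsilon}=O(\varepsilon^{1/r})$. The Schur complement of the upper left block of $\zeta_lI-W^+$ thus tends uniformly to
$$\mathrm{diag}\big(\zeta_l-\zeta(1+\mathrm i\xi^r),\ \zeta_l-\bar\zeta(1-\mathrm i\xi^r)\big).$$
Its determinant vanishes when $\xi^r$ equals $\mathrm i(1-\zeta_l/\zeta)$ or $-\mathrm i(1-\zeta_l\zeta)$. The imaginary parts of these two numbers are $1-\cos(\phi_l-\phi_j)$ and $\cos(\phi_l+\phi_j)-1$. Both are nonzero, and their absolute values differ by $2\sin\phi_l\sin\phi_j\ne0$.

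The $2r$ solutions $\xi$ and their conjugates are therefore all distinct. Hurwitz's theorem gives $2r$ further roots, asymptotic to $\varepsilon^{-1/r}\xi$. We have found $r(e+2)$ roots that, together with their conjugates, are distinct for small $\varepsilon$. So we can take $W_j=W^+$. ∎

#### Proof of Proposition 3

Write the even part of $\mathrm{tr}\,W(\lambda)^t$ as $Q_t(\lambda^2)$. Then $\deg Q_t\le rt/2$ and $|Q_t|\le d$ on $[h^2,1]$. Chebyshev's inequality states that a polynomial of degree at most $q$ that is bounded by one on $[-1,1]$ is bounded by $(|x|+\sqrt{x^2-1})^q$ at real $x$ with $|x|>1$. After mapping $[h^2,1]$ to $[-1,1]$, it gives
$$|\mathrm{tr}\,W(0)^t|=|Q_t(0)|\le d\Big(\frac{1+h}{1-h}\Big)^{rt/2}.$$
The series $\sum_t\mathrm{tr}(W(0)^t)z^t=\sum_i(1-\mu_iz)^{-1}$ has a pole at the reciprocal of every nonzero eigenvalue. Hence $\rho_W(0)=\limsup_t|\mathrm{tr}\,W(0)^t|^{1/t}$, and the claim follows. ∎

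#### Proof of Theorem 3

Put $k=\lceil\sqrt N\rceil$, $\gamma=1/200$, and $\tau=N(\lambda+1)/2-1/2$. The cells are $|\tau-m|\le1/2$ for $m=0,\dots,N-1$. For $-k<i<k$ and $0\le j<k$, let $m(i,j)=(k+1)j-ki$. These numbers are distinct and include $0,\dots,k^2-1$. Set $s_{ij}=-1$ if $m(i,j)$ is the number of a selected cell, and $s_{ij}=1$ otherwise.

Define a real matrix $M$ of size $3k-1$, with one index for each $i$ and a separate index for each $j$. Its diagonal entries are $a_i=ki+\tau$ and $b_j=(k+1)j$. Between the two types of indices, it has entries $M_{ij}=\gamma$ and $M_{ji}=s_{ij}\gamma$. All other entries are zero. Note that $a_i-b_j=\tau-m(i,j)$.

**Reduction to pairs.** The absolute off-diagonal row sums are at most $2k\gamma=k/100$. Consider the Gershgorin discs of this radius. Centers of the same type are at least $k$ apart. Each connected component of the union is therefore a single disc or consists of one $a$-disc and one $b$-disc. A single disc contains exactly one eigenvalue, which is real by conjugation symmetry.

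Consider a component with centers $a_i,b_j$, and let $c$ be their midpoint. Let $M'$ be the $2\times2$ principal submatrix on $i,j$, and let $M''$ be the complementary one. The disc $|y-c|\le k/4$ meets no other component. On this disc, diagonal dominance gives $\|(yI-M'')^{-1}\|_\infty\le2/k$.

By taking the Schur complement, the two eigenvalues of the component are the zeros of $\det(yI-M'-F(y))$ in this disc. Here $F$ is holomorphic, with entries of modulus at most $2k\gamma\cdot(2/k)\cdot\gamma=\gamma/50$.

**Locating the two eigenvalues.** We have
$$\det(yI-M')=(y-c)^2-\omega^2,\qquad \omega^2=\tfrac14\big(\tau-m(i,j)\big)^2+s_{ij}\gamma^2 .$$
Suppose $|\omega|\ge\gamma$. The circles of radius $\gamma/2$ around $c\pm\omega$ are disjoint and lie in the disc above. On them, $|\det(yI-M')|\ge\frac34\gamma|\omega|$, and the entries of $yI-M'$ have modulus at most $3|\omega|$. So $F$ changes the determinant by at most
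$$12|\omega|\frac\gamma{50}+2\Big(\frac\gamma{50}\Big)^2<\tfrac14\gamma|\omega|.$$
By Rouché's theorem, each circle encloses exactly one eigenvalue of $M$. If $\omega$ is real, both eigenvalues are real by symmetry.

Let $\tau$ lie in an unselected cell. Every pair then has $s_{ij}=1$ or $|\tau-m(i,j)|\ge1/2$. In both cases $\omega^2\ge\gamma^2$, so all eigenvalues of $M$ are real. If instead $\tau=m(i,j)$ is the midpoint of a selected cell, then $\omega^2=-\gamma^2$. In this case, some eigenvalue has imaginary part at least $\gamma/2$.

**The filter.** Set
$$W=\begin{pmatrix}M/k^2&-I\\I&0\end{pmatrix}.$$
This filter has degree one, width $6k-2$, and weights in $[-2,2]$. Its eigenvalues are the solutions of $\mu+1/\mu=y/k^2$, where $y$ ranges over the eigenvalues of $M$. Gershgorin's theorem gives $|y|\le2k^2$. Real $y$ therefore gives $|\mu|=1$, so $\rho_W=1$ on unselected cells.

If $\mathrm{Im}\,y\ge\gamma/2$, the solution of larger modulus satisfies
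$$2(|\mu|-1)\ge|\mu|-|\mu|^{-1}\ge\frac{\gamma}{2k^2}.$$
Since $k^2\le2N$, this gives $\rho_W\ge1+1/(1600N)$ at the selected midpoints. ∎
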